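\documentclass{elsart}

\begin{document}

\begin{frontmatter}

\title{Compressing Hidden Markov Models and Probabilistic Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $c>0$. We show that any hidden Markov model $P$ with $n$ states and at most $n$ symbols can be replaced by a process $Q$, stored in $\tilde O(n^{1+1/(c+1)})$ bits, such that $Q(x)\geq P(x)^{c+1}/16$ for every string $x$ of every length. For a probabilistic context-free grammar in Chomsky normal form with $n$ nonterminals and at most $n$ terminals, $\tilde O(n^{1+2/(c+1)})$ bits give $Q(x)\geq 2^{-1-|x|/\log n}P(x)^{c+1}$. Both space bounds are optimal up to polylogarithmic factors, even over a binary alphabet.
\end{abstract}

\begin{keyword}
Data compression; hidden Markov models
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

Distributions over text, speech or biological sequences are seldom given as lists of probabilities. They are often given by models with hidden variables, whose tables can be large even when their output is simple. A hidden Markov model with $n$ states has about $n^2$ parameters, for example, even if it emits only one bit per step. In this paper we ask how much of such a model we need to keep. The question arises in single-round asymmetric communication~\cite{AM01,Gag06a}, where a server describes a source to a client and the client uses the description to encode its message.

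Gagie~\cite{Gag06a} showed that, for $c\geq1$, a distribution $P$ on $n$ items can be replaced by a distribution $Q$ that takes $O(n^{1/(c+1)}\log n)$ bits to store and has $D(P\|Q)\leq cH(P)+O(1)$. Here
\[H(P)=\sum_x P(x)\log\frac{1}{P(x)}
\quad\mbox{and}\quad
D(P\|Q)=\sum_x P(x)\log\frac{P(x)}{Q(x)}\]
are the entropy and relative entropy~\cite{CT91}, and logarithms are binary. He later extended this bound to all $c>0$, showed its exponent is optimal, and applied it row by row to Markov processes whose states are visible~\cite{Gag06b}. More recent work treats additive error for explicit distributions~\cite{ATP22,CLMQZ26}. For binary hidden Markov models we know of two general approaches. One keeps all the parameters, to some precision. The other, due to Sharan, Kakade, Liang and Valiant~\cite{SKLV18}, loses $\epsilon$ bits per symbol by predicting from the last $(\log n)/\epsilon$ symbols, which calls for a table with about $n^{1/\epsilon}$ rows. Neither is subquadratic when $\epsilon\leq1/2$.

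A \emph{process} is a distribution on infinite strings. We write $P(x)$ for the probability that the output of $P$ begins with $x$, and $P^{(T)}$ for the distribution of its first $T$ symbols. A \emph{hidden Markov model} (HMM) draws a state from an initial distribution and then repeats the following step: it emits a symbol and, independently, moves to a new state, according to distributions that depend on the current state. These distributions are arbitrary; we assume nothing about mixing, stationarity or the precision of the probabilities. Throughout, $n\geq2$, $c>0$ is a constant on which other constants may depend, and $\tilde O$ hides factors polylogarithmic in $n$.

In Section~\ref{algorithm_section} we show how to compress the tables of a model by sampling from them, and apply this to Bayesian networks, finite-state machines and grammars. In Section~\ref{encoding_section} we prove our main result: given an HMM $P$ with $n$ states and at most $n$ symbols, we can store in $\tilde O(n^{1+1/(c+1)})$ bits a process $Q$ with $Q(x)\geq P(x)^{c+1}/16$ for all $x$. Thus
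\[D(P^{(T)}\|Q^{(T)})\leq cH(P^{(T)})+4\quad\mbox{for every $T$}\ .\]
The entropy here is that of the output alone, and the additive term is for the whole string. It follows that, for a binary HMM and a constant $0<\epsilon<1$, we can lose at most $\epsilon$ bits per symbol, plus a constant, while storing $\tilde O(n^{2-\epsilon})$ bits. In Section~\ref{lower_section} we show these exponents, and the one for grammars, are optimal. In Section~\ref{data_structure_section} we show that, if we accept a small extra loss per symbol, we can evaluate a compressed HMM with subquadratically many arithmetic operations per symbol.

\section{An Algorithm for Compressing Models with Hidden Variables}
\label{algorithm_section}

The obvious way to compress an HMM is to treat each row as in~\cite{Gag06a,Gag06b}, keeping the large probabilities and flattening the rest. The loss is then bounded in terms of the entropy of the hidden states, which can be far greater than that of the output. For example, suppose half the states emit 0, half emit 1, and each moves to a uniformly random state in the other half. The output simply alternates, but no transition probability is large, and flattening the rows turns the output into fair coin flips.

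We keep a random sample from each row instead. Replacing a distribution by a small sample is a familiar way to preserve the averages of bounded functions~\cite{Alt94,New91}. It is also familiar, from soft covering and importance sampling~\cite{CD18,Wyn75}, that the sample should be exponentially large in the information revealed about the outcome. Our observation is that, when an observer learns too much about an outcome for our sample to suffice, we can afford to guess that outcome uniformly. We use the following form of the Chernoff bound (see~\cite[Theorem~1.1]{DP09}).

\begin{thm}[Chernoff bound]
\label{chernoff_theorem}
If $X$ is a sum of independent random variables with values in $[0,1]$ and $0<\eta<1$, then $\Pr[X<(1-\eta)\mathrm{E}X]\leq\exp(-\eta^2\mathrm{E}X/2)$.
\end{thm}

By a \emph{die} we mean a distribution on at most $m$ outcomes, where $m\geq2$. To \emph{sketch} a die, we roll it $K$ times and store the results in $K\lceil\log m\rceil$ bits. The sketch is itself a die. With probability $1-\eta$ it returns one of the $K$ stored results, chosen uniformly, and with probability $\eta$ it returns a uniformly random outcome. We call $K$ its \emph{size}.

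An \emph{experiment} is a decision tree whose leaves accept or reject. Each internal node names a die and has a child for every outcome, including those of probability 0. Different nodes may name the same die, and all rolls are independent. We write $P(E)$ and $Q(E)$ for the probabilities that experiment $E$ accepts with the original dice and with their sketches. In this section, constants depend only on an upper bound for the exponent $\lambda$.

\begin{thm}
\label{sampling_theorem}
Given $\lambda\geq1$ and $M$ experiments of depth at most $d\geq1$, suppose we sketch each die with
\[\eta=\frac{1}{\lceil2(\lambda+1)d\rceil}
\quad\mbox{and}\quad
K=\left\lceil2\eta^{-3}m^{1/\lambda}\ln(2Mm^d)\right\rceil\ .\]
Then, with probability at least $1/2$, we have $Q(E)\geq P(E)^\lambda/2$ for all $M$ experiments $E$.
\end{thm}

\begin{pf}
For a node $v$, let $f(v)$ and $g(v)$ be the probabilities of accepting from $v$ with the original dice and with the sketches. Notice $f$ does not depend on the samples. Let $\theta=(1-\eta)^{\lambda+1}$. Consider an internal node $v$ with children $v_1,v_2,\ldots$, whose sketched die has probabilities $q_1,q_2,\ldots$. We call $v$ \emph{good} if
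\[\sum_i q_if(v_i)^\lambda\geq\theta f(v)^\lambda\ .\]
If $f(v)=0$ then $v$ is good, so assume $f(v)>0$. Let $\beta=(m/\eta)^{1/\lambda}$.

If $f(v_i)\geq\beta f(v)$ for some $i$, then $v$ is good whatever the samples are, because $q_i\geq\eta/m$. Otherwise $f(v_i)/(\beta f(v))$ lies in $[0,1]$, and it has mean $1/\beta$ when $i$ is drawn from the original die. By Theorem~\ref{chernoff_theorem}, the average of $f(v_i)$ over the $K$ stored results is at least $(1-\eta)f(v)$, except with probability at most
\[\exp\left(-\frac{\eta^2K}{2\beta}\right)\leq\frac{1}{2Mm^d}\ .\]
When it is, convexity gives $\sum_iq_if(v_i)^\lambda\geq(1-\eta)\left((1-\eta)f(v)\right)^\lambda$, so $v$ is good.

There are at most $Mm^d$ internal nodes, so with probability at least $1/2$ they are all good. In that case $g(v)\geq\theta^hf(v)^\lambda$ for every node $v$ of height at most $h$. This is clear for leaves and, by induction,
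\[g(v)=\sum_iq_ig(v_i)\geq\theta^{h-1}\sum_iq_if(v_i)^\lambda\geq\theta^hf(v)^\lambda\ .\]
Finally, $\theta^d\geq1-\eta(\lambda+1)d\geq1/2$.
\qed
\end{pf}

For example, consider a Bayesian network with $N$ variables, each having at most $n$ values and $k$ parents. Its tables consist of at most $Nn^k$ dice, and each of the at most $(n+1)^N$ partial assignments is tested by an experiment of depth $N$. Taking $\lambda=c+1$, we get a network that takes $O(N^5n^{k+1/(c+1)}\log^2n)$ bits to store. For every set $A$ of variables simultaneously, the marginals on $A$ satisfy $D(P_A\|Q_A)\leq cH(P_A)+1$. Thus we need not know in advance which variables will be hidden.

Applied directly to strings, Theorem~\ref{sampling_theorem} gives sketches whose size grows with the strings' length. We avoid this by cutting long computations into short ones. A \emph{machine} has $N$ states, each naming a die. In each state it rolls the die, and the outcome determines a word to print, of length between 0 and $W\geq1$, and the next state. Let $P_s(x;R)$ be the probability that, starting from state $s$, the output of the first $R$ rolls begins with $x$, and let $P_s(x)=\sup_RP_s(x;R)$. We define $Q_s$ in the same way with the dice sketched.

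\begin{thm}
\label{machine_theorem}
Given a machine, $\lambda\geq1$ and $0<\epsilon\leq1$, we can sketch its dice with size $m^{1/\lambda}\,\mathrm{poly}(1/\epsilon,\log(mNW))$ so that, with probability at least $1/2$,
\[Q_s(x)\geq2^{-1-\epsilon R}P_s(x;R)^\lambda\]
for all states $s$, strings $x$ and integers $R\geq1$.
\end{thm}

\begin{pf}
Choose an integer $B\in O(\epsilon^{-1}\log(2NW/\epsilon))$ such that $2Z^{\lambda-1}\leq2^{\epsilon B}$, where $Z=1+N(BW+1)$. Consider the following experiments, each of which runs the machine for $B$ rolls from $s$. Experiment $E_{s,y}$ accepts if the output begins with $y$. Experiment $E_{s,y,t}$ accepts if the output is exactly $y$ and the final state is $t$. For each $s$, at most $m^B(BW+1)$ words $y$ are prefixes of possible outputs, so at most $N(N+1)m^B(BW+1)$ of these experiments have an accepting leaf. We apply Theorem~\ref{sampling_theorem} to those, and assume its conclusion holds. It holds trivially for the others.

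We claim that, for $k\geq1$,
\[Q_s(x;kB)\geq\kappa_kP_s(x;kB)^\lambda\ ,
\quad\mbox{where }\kappa_k=2^{-1-\epsilon B(k-1)}\ .\]
For $k=1$ this is the guarantee for $E_{s,x}$. Conditioning on the first $B$ rolls gives
\[P_s(x;(k+1)B)=P(E_{s,x})+\sum_{y,t}P(E_{s,y,t})P_t(z;kB)\ ,\]
where $x=yz$, $z$ is non-empty and $|y|\leq BW$. The same identity holds for $Q$. By induction, each term for $Q$ is at least $\kappa_k/2$ times the $\lambda$th power of the corresponding term for $P$. There are at most $Z$ terms, and $\sum a_i^\lambda\geq Z^{1-\lambda}(\sum a_i)^\lambda$ for any $Z$ non-negative numbers $a_i$, so the claim holds for $k+1$. Taking $k=\lceil R/B\rceil$ finishes the proof.
\qed
\end{pf}

We can cut trees as well as sequences. In a probabilistic context-free grammar in Chomsky normal form, each nonterminal has a die that replaces it by either two nonterminals or one terminal. For grammars, $P(x)$ denotes the probability of deriving exactly $x$. With $n$ nonterminals there are about $n^3$ parameters.

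\begin{thm}
\label{grammar_theorem}
Given such a grammar $P$ with $n$ nonterminals and at most $n$ terminals, and $0<\epsilon\leq1$, we can store in $n^{1+2/(c+1)}\,\mathrm{poly}(1/\epsilon,\log n)$ bits a grammar $Q$ on the same nonterminals with $Q(x)\geq2^{-1-\epsilon|x|}P(x)^{c+1}$ for all $x$.
\end{thm}

\begin{pf}
Let $B\geq2$ be an integer, chosen below. The nonterminal nodes in a parse tree for a string $x$ of length $T$ form a binary tree with $2T-1$ nodes. While some non-root node has at least $B$ nodes left in its subtree, we mark a lowest such node and detach its subtree, leaving a \emph{hole} labelled with its nonterminal. This marks at most $k=\lfloor2T/B\rfloor$ nodes. It cuts the tree into pieces, each with fewer than $2B$ nodes and at most $2B$ holes.

The \emph{signature} of a piece consists of its root's nonterminal, its frontier of terminals and hole labels, and the ranks of its holes in a preorder traversal of its nodes and holes. There are $n^{O(B)}$ signatures in all. Each defines an experiment: grow a tree from the given nonterminal in preorder, leave the nodes with the given ranks unexpanded, and accept if this yields a piece with that signature in fewer than $2B$ rolls. We apply Theorem~\ref{sampling_theorem} to these experiments, with $m=n^2+n$ and $\lambda=c+1$, and let $Q$ be the grammar given by a successful choice of sketches.

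The \emph{skeleton} of a parse tree is the tree of its pieces' signatures. For a skeleton $S$ of a parse tree for $x$, let $P(S)$ and $Q(S)$ be the products of its experiments' acceptance probabilities, so $Q(S)\geq2^{-k-1}P(S)^{c+1}$. Choosing an accepted piece for each signature in $S$ and gluing the pieces together gives a parse tree for $x$. Different choices give different trees, because the ranks tell us where to cut again, and every tree with skeleton $S$ arises in this way. Therefore $Q(x)\geq Q(S)$ for each $S$, and $P(x)\leq\sum_SP(S)$.

We can specify a skeleton by inserting into $x$ a pair of brackets around the yield of each marked node, and labelling the opening bracket with the nonterminal and rank of that node's hole. Padding with blanks to exactly $2k$ insertions, we see $x$ has at most
\[{T+2k\choose2k}(4nB+2)^{2k}\leq2^{O((T/B)\log(nB))}\]
skeletons. Taking the skeleton with the largest $P(S)$ gives
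\[Q(x)\geq2^{-1-O((T/B)\log(nB))}P(x)^{c+1}\ .\]
A suitable $B\in O(\epsilon^{-1}\log(n/\epsilon))$ gives the stated fidelity, and we store $n$ sketches of size $n^{2/(c+1)}\,\mathrm{poly}(B,\log n)$.
\qed
\end{pf}

\section{An Encoding for Hidden Markov Models with a Constant Additive Term}
\label{encoding_section}

Theorem~\ref{machine_theorem} applies to HMMs but loses $\epsilon$ bits for every roll. On a long and nearly predictable string, this can be arbitrarily larger than the string's self-information. In this section we remove that loss; we bound only the space used. We first simulate the HMM with a machine that skips over predictable stretches in few rolls, and then deal separately with very long periodic stretches. For the latter we use the following result~\cite[Proposition~1.1]{NPZ14}, which is stated there for $t>N$ and is trivial for $t\leq N$.

\begin{thm}[Norris, Peres and Zhai, 2014]
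\label{surprise_theorem}
In a Markov chain with $N$ states, started from any state, the probability that a given state is first visited at time $t\geq1$ is at most $N/t$.
\end{thm}

Fix an HMM $P$ with $n$ states and at most $n$ symbols, and let $P_u$ be the process obtained by starting it from state $u$. By the Markov property,
\begin{equation}
\label{split}
P(yz)\leq P(y)\max_vP_v(z)\ ,
\end{equation}
and likewise with $P_u$ in place of $P$. Let
\[\lambda=c+1\ ,\qquad\delta=\frac{c}{4\log n}\ ,\qquad
J=\lceil C\log^2n\rceil\ ,\qquad W=2^J\ ,\]
where the constant $C\geq2$ is chosen later; notice $W\geq2n$. We call a word \emph{repetitive} if it has length $W$ and its last $W-n$ symbols have a period of at most $n$. We call a string \emph{plain} if no repetitive word occurs in it, except possibly at its very end. Every suffix of a plain string is plain.

\begin{lem}
\label{period_lemma}
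If $|z|=W$ and $P_u(z)>1/2$ for some state $u$, then $z$ is repetitive.
\end{lem}

\begin{pf}
For $0\leq t\leq n$, let $z_t$ be $z$ without its first $t$ symbols. By~(\ref{split}), there is a state $v_t$ with $P_{v_t}(z_t)>1/2$. For some $s<t$ we have $v_s=v_t$. Two events with probability greater than $1/2$ must intersect, so $z_t$ is a prefix of $z_s$. Thus $z_s$ has period $t-s\leq n$, and so does its suffix $z_n$.
\qed
\end{pf}

A \emph{path} records the symbols and states of consecutive steps of the HMM. By induction on $j$, we define a word $w_{u,j}$ of length $2^j$ for each state $u$, and say which paths of $2^j$ steps from $u$ are \emph{candidates}. A candidate is \emph{quiet} if it emits $w_{u,j}$, and is a \emph{break} otherwise.

For $j=0$, every path is a candidate and $w_{u,0}$ is a most likely symbol at $u$. For $j\geq1$, a path is a candidate if both its halves are quiet. It then emits $w_{u,j-1}w_{v,j-1}$, where $v$ is its middle state. Among the words of this form, we choose $w_{u,j}$ to maximize the probability that the path from $u$ is a candidate and emits that word. In both cases, for every word $z$,
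\begin{equation}
\label{mode}
\Pr[\mbox{the path is a break and emits $z$}]\leq\Pr[\mbox{the path is quiet}]\ .
\end{equation}
We can store all the words $w_{u,j}$ with $j\leq J$ in $O(nJ\log n)$ bits, by recording one symbol or middle state for each.

We divide the HMM's execution into \emph{rounds}. Consider the path formed by the next $W$ steps. Its \emph{blocks} are the path itself, its halves, their halves, and so on. By induction, a block is quiet exactly when none of the blocks in it, including itself, is a break. The round ends as soon as a block that is a break has been completed, or after $W$ steps if there is none. This is a stopping time, so the next round starts afresh from the current state.

\begin{lem}
\label{round_lemma}
If $x$ is plain, then a round started from any state emits a proper prefix of $x$ with probability at most $1-1/(2J+4)$.
\end{lem}

\begin{pf}
Extend $x$ arbitrarily to an infinite string $\bar x$. Consider three disjoint events, with probabilities $\alpha$, $\beta$ and $\gamma$ respectively: the round ends with a break and its output agrees with $\bar x$; the round has no break and emits a proper prefix of $x$; the round's output disagrees with $\bar x$. It suffices to bound $\alpha+\beta$. No proper prefix of $x$ is repetitive, so $\beta\leq1/2$ by Lemma~\ref{period_lemma}.

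For a block $I$ of length $2^j$, let $x_I$ be the corresponding part of $\bar x$. Let $G_I$ be the event that, when $I$ starts, the round is still running and has agreed with $\bar x$. Let $A_I$ be the event that $G_I$ holds and $I$ is a break emitting $x_I$. Let $B_I$ be the event that $G_I$ holds and $I$ is quiet but does not emit $x_I$. Condition on any history in $G_I$, ending in a state $v$. If $x_I=w_{v,j}$, then $A_I$ is impossible. Otherwise $B_I$ holds whenever $I$ is quiet, and~(\ref{mode}) applies. Thus $\Pr[A_I]\leq\Pr[B_I]$.

If $B_I$ holds then, since $I$ contains no break, the round includes all of $I$ and its first disagreement with $\bar x$ is in $I$. Hence, for each of the $J+1$ block lengths, the events $B_I$ are disjoint and their probabilities sum to at most $\gamma$. Therefore
\[\alpha\leq\sum_I\Pr[A_I]\leq(J+1)\gamma\leq(J+1)(1-\alpha-\beta)\ .\]
Adding $\beta\leq1/2$ and rearranging gives $\alpha+\beta\leq(J+3/2)/(J+2)$.
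\qed
\end{pf}

Lemma~\ref{round_lemma} says every round reveals some information, which will pay for its rolls if there are few of them. We simulate rounds with the following machine. In its description, ``the path'' means a random path of $2^j$ steps from $u$, and dice conditioned on events of probability 0 are arbitrary.
\begin{itemize}
\item $\mathsf{Init}$ draws $u$ from the initial distribution and goes to $\mathsf{Start}(u)$.
\item $\mathsf{Start}(u)$ draws whether the path with $j=J$ is quiet. It goes to $\mathsf{Skip}(u,J)$ if so and to $\mathsf{Find}(u,J)$ if not.
\item $\mathsf{Skip}(u,j)$ draws the last state $v$ of the path, conditioned on the path being quiet. It prints $w_{u,j}$ and goes to $\mathsf{Start}(v)$.
\item $\mathsf{Find}(u,j)$, for $j\geq1$, draws one of the following $2n+1$ cases, conditioned on the path not being quiet. If the first half is not quiet, it goes to $\mathsf{Find}(u,j-1)$. If only the first half is quiet and the middle state is $v$, it prints $w_{u,j-1}$ and goes to $\mathsf{Find}(v,j-1)$. If both halves are quiet and the middle state is $v$, it prints $w_{u,j-1}$ and goes to $\mathsf{Skip}(v,j-1)$.
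\item $\mathsf{Find}(u,0)$ draws the symbol emitted at $u$, conditioned on it not being $w_{u,0}$. It prints that symbol and goes to $\mathsf{Move}(u)$.
\item $\mathsf{Move}(u)$ draws the state $v$ that follows $u$ and goes to $\mathsf{Start}(v)$.
\end{itemize}

By induction on $j$, running from $\mathsf{Find}(u,j)$ to the next $\mathsf{Start}$ state gives the output and final state of a non-quiet path, stopped at the end of its first break, with the correct distribution. The first two cases follow from the Markov property. For the third, notice that whether a candidate from $u$ is a break depends only on its middle state $v$, so its second half is simply a random quiet path from $v$.

Thus the machine generates $P$ from $\mathsf{Init}$ and $P_u$ from $\mathsf{Start}(u)$. It has $O(nJ)$ states, dice with at most $2n+1$ outcomes and words of length at most $W$. Whatever the outcomes, each round takes at most $J+3$ rolls and prints at least one symbol.

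\begin{lem}
\label{plain_lemma}
We can store in $\tilde O(n^{1+1/\lambda})$ bits a sketched version of this machine such that $Q_s(x)\geq P_s(x)^{\lambda-\delta}/8$ whenever $x$ is plain and $s$ is $\mathsf{Init}$ or a $\mathsf{Start}$ state.
\end{lem}

\begin{pf}
Let $p=P_s(x)$, which we may assume is positive, and let
\[k=\lceil(2J+4)\ln(2\lambda/p)\rceil\ ,\qquad R=1+k(J+3)\ .\]
By Lemma~\ref{round_lemma}, applied to suffixes of $x$, the first $k$ rounds together print a proper prefix of $x$ with probability at most $e^{-k/(2J+4)}\leq p/(2\lambda)$. Thus $P_s(x;R)\geq(1-1/(2\lambda))p$. Also, $R\leq C'J^2(1+\log(1/p))$ for some constant $C'\geq1$.

We apply Theorem~\ref{machine_theorem} with exponent $\mu=\lambda-2\delta\geq1$ and with $\epsilon=\min(\delta,1)/(C'J^2)$, neither of which depends on $x$ or $s$, and keep a successful choice of sketches. Since $\epsilon R\leq1+\delta\log(1/p)$,
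\[Q_s(x)\geq\frac{p^\delta}{4}\left(1-\frac{1}{2\lambda}\right)^\mu p^\mu\geq\frac{p^{\lambda-\delta}}{8}\ .\]
Since $1/\mu-1/\lambda\leq2\delta$, we have $(2n+1)^{1/\mu}\in O(n^{1/\lambda})$. Both $1/\epsilon$ and $\log W$ are polylogarithmic in $n$, so each of the $O(nJ)$ sketches takes $\tilde O(n^{1/\lambda})$ bits. The rest of the machine is determined by $n$, the alphabet size and the words $w_{u,j}$.
\qed
\end{pf}

Once a string has become periodic, we can predict it without the machine. When the period fails we must restart the machine, but by Theorem~\ref{surprise_theorem} the failure is unlikely enough to pay for that.

\begin{thm}
\label{main_theorem}
Given an HMM $P$ with $n$ states and at most $n$ symbols, we can store in $\tilde O(n^{1+1/(c+1)})$ bits a process $Q$ with $Q(x)\geq P(x)^{c+1}/16$ for every string $x$. Consequently, $D(P^{(T)}\|Q^{(T)})\leq cH(P^{(T)})+4$ for every $T$.
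\end{thm}

\begin{pf}
We store the machine from Lemma~\ref{plain_lemma}. Let $\nu$ be the distribution on $\{0,1,2,\ldots\}\cup\{\infty\}$ with $\nu(\infty)=1/2$ and $\nu(\ell)=\kappa(\ell+1)^{-1-c/2}$, where $\kappa$ depends only on $c$.

The process $Q$ runs in phases. The first phase starts the stored machine from $\mathsf{Init}$, and each later phase starts it from a uniformly random $\mathsf{Start}$ state. A phase emits the machine's output, symbol by symbol, until what it has emitted ends with a repetitive word. It then draws $\ell$ from $\nu$ and continues the shortest period of the last $W-n$ symbols for $\ell$ more symbols. If $\ell$ is finite, it emits one uniformly random symbol and ends.

We parse $x$ as
\[x=y_1z_1a_1\cdots y_{k-1}z_{k-1}a_{k-1}\,y_kz_k\ .\]
Here $y_i$ is the shortest prefix of the unparsed part that ends with a repetitive word, or the whole unparsed part if there is no such prefix. The word $z_i$ is the longest following substring that continues the period, and $a_i$ is the symbol that violates it. Notice each $y_i$ is plain. Let $F_1(y)=P(y)$ and, for $i>1$, let $F_i(y)=\max_uP_u(y)$. Let $p_i=F_i(y_iz_ia_i)$ for $i<k$. By~(\ref{split}),
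\[P(x)\leq F_k(y_k)\prod_{i<k}p_i\ .\]

To bound $Q(x)$, consider the executions that follow this parse, with each phase $i>1$ starting from a state that attains $F_i(y_i)$, and with $\ell=\infty$ in the last phase if it draws $\ell$. For $i<k$, guessing $a_i$ and the next starting state succeeds with probability at least $1/n^2$. By Lemma~\ref{plain_lemma},
\[Q(x)\geq\frac{F_k(y_k)^{\lambda-\delta}}{16}
\prod_{i<k}\frac{F_i(y_i)^{\lambda-\delta}\,\nu(|z_i|)}{8n^2}\ .\]
It therefore suffices to show that the $i$th factor in the product is at least $p_i^\lambda$.

Fix an infinite string with period $\rho\leq n$. We can compare the HMM's output to it with a Markov chain that tracks the hidden state and the position modulo $\rho$, and enters an extra absorbing state at the first disagreement. This chain has at most $2n^2$ states. By Theorem~\ref{surprise_theorem}, from any hidden state, the first disagreement is at position $t$ with probability at most $2n^2/t$. We apply this once to $z_ia_i$, and once to the last $W-n$ symbols of $y_i$ followed by $z_ia_i$. With~(\ref{split}), this gives
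\[p_i\leq F_i(y_i)\,\frac{2n^2}{|z_i|+1}
\quad\mbox{and}\quad
p_i\leq\frac{2n^2}{W-n}\leq\frac{4n^2}{W}\ .\]
We raise the first inequality to the power $\lambda-\delta\geq1+c/2$ and the second to the power $\delta$, and multiply:
\[p_i^\lambda\leq F_i(y_i)^{\lambda-\delta}\,\nu(|z_i|)\,\frac{(4n^2)^\lambda}{\kappa W^\delta}\ .\]
Since $W^\delta\geq n^{cC/4}$, the last fraction is at most $1/(8n^2)$ when $C$ is a sufficiently large constant. Thus $Q(x)\geq P(x)^\lambda/16$. Taking logarithms and averaging over $x$ gives the bound on the relative entropy.
\qed
\end{pf}

For binary sources we can turn the multiplicative guarantee into an additive one.

\begin{thm}
\label{additive_theorem}
Given a binary HMM $P$ with $n$ states and a constant $0<\epsilon<1$, we can store in $\tilde O(n^{2-\epsilon})$ bits a process $Q$ with $Q(x)\geq2^{-\epsilon|x|-5}P(x)$ for every $x$, so $D(P^{(T)}\|Q^{(T)})\leq\epsilon T+5$ for every $T$.
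\end{thm}

\begin{pf}
Let $Q'$ be the process from Theorem~\ref{main_theorem} with $c+1=1/(1-\epsilon)$. Let $Q$ be the equal mixture of $Q'$ and a sequence of fair coin flips. Then
\[2Q(x)\geq\max\left(Q'(x),2^{-|x|}\right)\geq Q'(x)^{1-\epsilon}2^{-\epsilon|x|}\geq2^{-\epsilon|x|}P(x)/16\ .\]
\qed
\end{pf}

\section{A Lower Bound for Compressing Hidden Markov Models and Grammars}
\label{lower_section}

In this section we show the exponents above cannot be improved, whatever form $Q$ takes and however long it takes to decode. As in Gagie's lower bound for visible states~\cite{Gag06b}, the reason is that a sparse random model looks like noise until its entries start to repeat.

Assume $n$ is large and let $b$ be the largest integer with $b^22^b\leq n$, so $2^b\in\Theta(n/\log^2n)$. For $h\in\{1,2\}$ and an integer $d\geq1$, consider a table
\[g:\{0,1\}^b\times\{1,\ldots,d\}\rightarrow\{0,1\}^{hb}\ .\]
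A \emph{run} consists of $b$ words of $hb$ bits. Its first word is uniformly random. Each later word is $g(v,j)$, where $v$ is the last $b$ bits of the preceding word and $j$ is a new uniformly random index. For any fixed $g$, the entropy of a run is at most $hb+b\log d$.

When $h=1$, a binary HMM with $b^22^b$ states emits an endless sequence of independent runs. Its state records the current word, that word's position in the run and the current position in the word. When $h=2$, a grammar in Chomsky normal form with $O(b2^b)$ nonterminals generates one run. It has a nonterminal $S_w$ spelling each non-empty $w$ with at most $b$ bits, and rules
\[A_{v,i}\rightarrow S_uB_{u',i}\quad\mbox{and}\quad B_{u',i}\rightarrow S_{u'}A_{u',i+1}\ ,\]
with $B_{u',b}$ meaning $S_{u'}$. The first rule has the probability that the $i$th word is $uu'$ given that the preceding word ends with $v$. For $i=1$ this does not depend on $v$, and any $A_{v,1}$ can be the start symbol. We pad both models to size $n$ with unreachable states or nonterminals.

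\begin{lem}
\label{entropy_lemma}
If $g$ is uniformly random and $r\leq2^bd/b^3$, then the concatenation of $r$ runs, generated independently from the same $g$, has entropy at least $rhb(b-1)$.
\end{lem}

\begin{pf}
We reveal each entry of $g$ when it is first used. Call a word \emph{fresh} if it starts a run or comes from an entry not used before. The earlier words and the indices chosen so far determine whether a word is fresh and, given them, a fresh word is uniformly random. After a fresh word, the next pair $(v,j)$ in the run is therefore uniform and independent of the fewer than $rb$ pairs already used. It repeats one of them with probability at most $rb/(2^bd)\leq1/b^2$. Summing over the position of the first word in a run that is not fresh, each word is fresh with probability at least $1-1/b$. Thus each of the $rb$ words has entropy at least $h(b-1)$ given the earlier ones.
\qed
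\end{pf}

\begin{thm}
\label{lower_theorem}
In the worst case, storing a distribution $Q$ takes
\begin{enumerate}
\item $\Omega(n^{1+1/(c+1)}/\log^8n)$ bits, if $P$ is a binary HMM with $n$ states and we require $D(P^{(T)}\|Q^{(T)})\leq cH(P^{(T)})+O(\log n)$ for all $T$;
\item $\Omega(n^{2-\epsilon}/\log^8n)$ bits, if $P$ is a binary HMM with $n$ states, $0<\epsilon<1$ is a constant and we require $D(P^{(T)}\|Q^{(T)})\leq\epsilon T+O(\log n)$ for all $T$;
\item $\Omega(n^{1+2/(c+1)}/\log^8n)$ bits, if $P$ is a grammar in Chomsky normal form with $n$ nonterminals and two terminals and we require $Q(x)\geq2^{-1-|x|/\log n}P(x)^{c+1}$ for all $x$.
\end{enumerate}
\end{thm}

\begin{pf}
We take $h=1$ in the first two cases and $h=2$ in the third. For a table $g$, let $X$ be one run and let $Q_g$ be the stored distribution. A run has length $hb^2$, so the requirement implies
\[\mathrm{E}\log\frac{1}{Q_g(X)}\leq\left\{\begin{array}{ll}
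(c+1)b\log d+O(b)\quad&\mbox{in cases 1 and 3,}\\
b\log d+\epsilon b^2+O(b)&\mbox{in case 2.}
\end{array}\right.\]
We can make this at most $hb(b-2)$ by choosing $d\in\Theta(2^{hb/(c+1)})$ in cases 1 and 3, and $d\in\Theta(2^{(1-\epsilon)b})$ in case 2.

Suppose every description has at most $L$ bits, and let $r=\lfloor2^bd/b^3\rfloor$. Consider the uniform mixture, over the fewer than $2^{L+1}$ descriptions used, of the $r$-fold products of the described distributions. For every $g$, the expected self-information of $r$ runs under this mixture is at most $L+1+rhb(b-2)$. Averaged over $g$, it is at least the entropy in Lemma~\ref{entropy_lemma}, because relative entropy is non-negative. Therefore $L+1\geq rhb\in\Omega(2^bd/b^2)$, and substituting for $2^b$ and $d$ gives the three bounds.
\qed
\end{pf}

These bounds also tell us what the client loses without a server. The \emph{minimax redundancy} is $\min_Q\max_PD(P^{(T)}\|Q^{(T)})$, where $P$ ranges over binary HMMs with $n$ states. Bounds obtained by counting parameters, such as that of Han, Jiang and Wu~\cite{HJW24}, are useful once $T$ is at least of order $n^2$. We can treat shorter strings.

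\begin{cor}
For constant $1<\tau<2$ and $T=\lfloor n^\tau\rfloor$, the minimax redundancy is $(2-\tau+o(1))T$ as $n\rightarrow\infty$.
\end{cor}

\begin{pf}
For any constant $\epsilon$ with $2-\tau<\epsilon<1$, the uniform mixture of all the processes stored by Theorem~\ref{additive_theorem} has redundancy at most $\epsilon T+\tilde O(n^{2-\epsilon})=(\epsilon+o(1))T$. Conversely, let $h=1$, $r=\lfloor T/b^2\rfloor$ and $d=\lceil rb^3/2^b\rceil$, so $\log d=(\tau-1+o(1))b$. By Lemma~\ref{entropy_lemma}, for any $Q$, the relative entropy on the first $r$ runs, averaged over $g$, is at least
\[rb(b-1)-r(b+b\log d)=(2-\tau-o(1))T\ .\]
\qed
\end{pf}

\section{A Data Structure for Compressed Hidden Markov Models}
\label{data_structure_section}

The process in Theorem~\ref{main_theorem} is not given as an HMM with $n$ states, and we do not know whether it can be. If we accept a small loss per symbol, however, then we can keep the original states and run the forward algorithm~\cite{Rab89} directly on the compressed tables. On dense tables that algorithm uses $\Theta(n^2)$ arithmetic operations per symbol.

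\begin{thm}
\label{data_structure_theorem}
Given an HMM $P$ with $n$ states and at most $n$ symbols, and $0<\epsilon\leq1$, we can build a data structure representing an HMM $Q$ on the same states such that, with probability at least $1/2$,
\[Q(x)\geq2^{-1-\epsilon|x|}P(x)^{c+1}\quad\mbox{for all $x$}\ .\]
For some $K=n^{1/(c+1)}\,\mathrm{poly}(1/\epsilon,\log n)$, it is built from $K$ samples of each of the model's $2n+1$ distributions, takes $O(nK\log n)$ bits and, given a non-empty $x$, returns $Q(x)$ using $O(nK)$ arithmetic operations per symbol.
\end{thm}

\begin{pf}
We view $P$ as a machine with $2n+1$ states and $W=1$. One state draws the initial hidden state and, for each hidden state, one draws and prints a symbol and one draws a transition. The first $T$ symbols take $2T$ rolls. The bounds on fidelity and space follow from Theorem~\ref{machine_theorem}, with $\lambda=c+1$ and with $\epsilon/2$ in place of $\epsilon$.

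To answer a query we maintain, for each state, the probability of emitting the part of $x$ read so far and then being in that state. For each new symbol we first multiply each entry by its emission probability, which we find by scanning that state's $K$ stored symbols. Each entry then sends a $(1-\eta)/K$ fraction of its value to each of its $K$ stored successors, and the remaining $\eta$ fraction of the total is divided equally among the $n$ states. This takes $O(nK)$ operations. After the last symbol, the entries sum to $Q(x)$.
\qed
\end{pf}

\end{document}
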